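# Implicit Bias of Deep Autoencoders: Rank Recovery with Noise Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay biases deep networks towards low-rank functions, and an autoencoder whose rank equals the dimension of the data is locally a projection onto the data. This has been proposed as a reason why autoencoders trained on clean inputs denoise. We show that weight decay can instead force them to amplify noise by an arbitrarily large factor. Consider a spiral with $n$ turns and radius of order $s$, and any depth $L\geq 100\log_2 s$. The least squared parameter norm of an autoencoder is $L(ns)^{2/L}+O(1)$, while that of an autoencoder which does not amplify noise is $L(n^2s)^{2/L}+O(1)$. Consequently, with enough data and a small ridge, every global minimum recovers the rank and multiplies the energy of small input noise by at least $cs^2$, although another network of the same rank nearly halves it. We extend this to Swiss rolls of every dimension. Finally, we show that in $\mathbb R^d$ a small parameter norm guarantees denoising up to an excess cost of $\log d+O(1)$, and no further.

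## 1 Introduction

Training data usually leave the function computed by a deep neural network (DNN) undetermined, and the regularizer decides among the functions that fit. For $L_2$-regularization, this choice is governed by the representation cost $R(f)$, the least squared parameter norm needed to compute $f$. Jacot (2023a) showed that at large depth $L$, the ratio $R(f)/L$ behaves like a rank. It lies between the maximal rank of the Jacobian and the Bottleneck rank, which is the least inner dimension of a piecewise linear factorization $f=h\circ g$.

Autoencoders are a natural test of this bias, because their loss says nothing about inputs away from the data. In the linear case, $L_2$-regularization makes the encoder the transpose of the decoder, so that the directions orthogonal to the learned subspace are discarded (Kunin et al., 2019).

In the nonlinear case, Jacot (2023a, Section 5.2) observed that a rank $k$ function which fixes a $k$-dimensional dataset is locally an affine projection onto it, and concluded that rank-recovering autoencoders are locally denoising. A projection can be oblique, however, and an oblique projection can increase noise. To turn the observation into a bound on the error, one would need the regularizer to prefer projections that are close to orthogonal, as it does for linear networks. We prove that it can have the opposite preference.

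### 1.1 Contributions

We first consider a planar spiral with $n$ turns, spacing of order $1$ and radius of order $s$. We compute its autoencoding cost at every depth:
$$R=L\min\{2,(ns)^{2/L}\}+O(1).$$
Rank recovery therefore begins at depth about $2\log_2(ns)$.

Our main result is a lower bound on the cost of denoising. For $L\geq100\log_2s$, the cheapest autoencoder that does not increase the energy of small Gaussian noise has cost
$$R^{\mathrm{den}}=L(n^2s)^{2/L}+O(1).$$
At large depth the gap is $2\log n+O(1)$. Every network close to the lower cost amplifies noise by a factor of order at least $s$ with constant probability. This holds at all small noise levels and all widths, and it applies to every global minimum of the regularized empirical loss, given enough data and a small ridge.

We then extend both estimates to Swiss rolls of any dimension $k$, whose height is large compared to the depth. Each cost increases by $(k-1)L$.

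Finally, we determine how much of the denoising claim survives. In $\mathbb R^d$, an autoencoder of cost $kL+\Delta$ is locally denoising if $\Delta<\log(d-k+1)$. This threshold is optimal up to an additive constant, even for minimal-norm autoencoders.

### 1.2 Related Works

Jacot (2023b) introduced the first finite-depth correction to the representation cost. He bounded it from below through the Jacobian and showed that it is subadditive under rank-preserving composition. Ongie and Parhi (2026) extended the Jacobian rank bound to an infinite-width representation cost. Our separation needs an inequality in the direction opposite to subadditivity: the encoder and the decoder must each pay for their own oscillations.

Two of our tools come from earlier work. Following a straight segment whose image must visit all the data is the idea behind the traveling salesman bound of Jacot (2023a, Theorem 2). We apply it inside a hidden layer, and measure the variation of the derivative instead of the length. This variation governs the cost of shallow univariate networks (Savarese et al., 2019), and Nakhleh and Nowak (2026) showed that norm constraints control it along lines at any depth. Lemma 6 is a version of their result, with a proof included.

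Positive results on denoising are known for networks trained with noisy inputs or a contractive penalty (Alain and Bengio, 2014; Zeno et al., 2023). Closer in spirit to our work, Vardi et al. (2022) show that implicit bias selects non-robust two-layer classifiers even when robust ones exist. We are not aware of an earlier such separation for deep autoencoders.

The effect studied here differs from the threshold effect of Shannon (1949), in which noise carries a point to another fold of a curve. Our noise can be arbitrarily small compared to the spacing of the turns.

## 2 Preliminaries

This section introduces the networks, the two costs and the datasets.

### 2.1 Fully Connected DNNs

A network of depth $L$ has activations $\alpha_0(x)=x$ and $\alpha_\ell=\sigma_a(W_\ell\alpha_{\ell-1}+b_\ell)$ for $1\le\ell<L$. Its output is $f_{\mathbf W}=W_L\alpha_{L-1}+b_L$. The nonlinearity is $\sigma_a(x)=\max\{x,ax\}$ for a fixed $a\in[0,1)$, which covers the ReLU and the leaky ReLU. We write
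$$P=\prod_{\ell=1}^L\|W_\ell\|_F,\qquad \|\mathbf W\|^2=\sum_{\ell=1}^L\|W_\ell\|_F^2+\rho^2\sum_{\ell=1}^L\|b_\ell\|^2 ,$$
and call $P$ the *norm product* and $\|\mathbf W\|^2$ the *cost*.

**Remark 1.** The parameter $\rho$ is a choice of units. The function $\rho f(\cdot/\rho)$ has the same weights as $f$ and biases $\rho b_\ell$. For $\rho>0$, our cost on a dataset $M$ is thus exactly the cost of Jacot (2023a) on $\rho M$. The case $\rho=0$ is the common convention of unpenalized biases. We assume $0\leq\rho\leq s^{-7}$, with $s$ as in Section 2.3. Our lower bounds on the cost ignore the biases.

The AM-GM inequality gives $\sum_\ell\|W_\ell\|_F^2\geq LP^{2/L}$. Hence, for $\bar P\geq1$ and any real $\Delta$,
$$\sum_\ell\|W_\ell\|_F^2\leq L\bar P^{2/L}+\Delta\quad\Longrightarrow\quad P\leq\bar P\exp\Big(\frac{\Delta}{2\bar P^{2/L}}\Big).\tag{1}$$
We also use Proposition 3 of Jacot (2023a). Wherever $f_{\mathbf W}$ is differentiable, the singular values of its Jacobian satisfy
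$$\sum_i\mathrm{sv}_i(Jf_{\mathbf W}(x))^{2/L}\leq\|\mathbf W\|^2/L.\tag{2}$$

### 2.2 Representation Cost and Noise Gain

Let $X$ be a random point of a dataset $M\subset\mathbb R^d$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $X$.

**Definition 1.** The *gain* of $f$ at noise level $\eta>0$ is
$$\mathrm{Gain}_\eta(f)=\frac{\mathbb E\|f(X+\eta\xi)-X\|^2}{\mathbb E\|\eta\xi\|^2}.$$

The identity has gain $1$, and the orthogonal projection onto a $k$-plane containing the data has gain $k/d$.

**Definition 2.** An *exact autoencoder* is a network equal to the identity on $M$. We write $R(M;L)$ for the infimum of the cost over exact autoencoders of depth $L$, and $R^{\mathrm{den}}_\eta(M;L)$ for the infimum over those with $\mathrm{Gain}_\eta\leq1$.

### 2.3 Spirals and Swiss Rolls

Let $e_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$. For $t=j+\theta$ with $j\in\mathbb N$ and $\theta\in[0,1]$, set
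$$\gamma(t)=(1-\theta)\,j\,e_j+\theta\,(j+1)\,e_{j+1}.$$
Given integers $n$ and $s\geq4n$, let $I=[s,s+4n]$. The *spiral* $\Gamma=\gamma(I)$ is a polygonal arc with $n$ turns. On $I$ we have
$$\|\gamma(t)\|_1=t\le 2s,\qquad s\leq\|\gamma'(t)\|\leq3s.$$
The *Swiss roll* of dimension $k$ and height $w$ is $M=\Gamma\times[0,w]^{k-1}\subset\mathbb R^{k+1}$. We sample $X$ by choosing $t\in I$ and the last $k-1$ coordinates uniformly and independently. A network *fits* $M$ if
$$\sup_{x\in M}\|f(x)-x\|\leq\varepsilon:=s^{-40}.$$

**Remark 2.** Constants $c,C>0$ and those in $O(\cdot)$ depend only on $a$ and $k$, unless stated otherwise. Throughout, $n\geq n_0(a,k)$ is large enough. Lower bounds hold for all widths, and the constructions have width $O(n)$. We have not optimized the numerical exponents in the hypotheses.

## 3 The Cost of Fitting

Since $\|\gamma(t)\|_1=t$, the spiral has a very simple encoder. Extend $\gamma$ by constants outside $I$ and define the *radial autoencoder*
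$$f_{\mathrm{rad}}(x)=\gamma(\|x\|_1).$$
It is exact and has Bottleneck rank $1$, so it is locally a projection onto $\Gamma$. This projection has norm $\sqrt2\|\gamma'\|\geq s$: a small change of radius moves the output far along the spiral. The radial autoencoder is nevertheless nearly optimal as soon as it is cheaper than the identity.

**Theorem 1.** *For every depth $L$,*
$$R(\Gamma;L)=L\min\{2,(ns)^{2/L}\}+O(1).$$
*The lower bound holds for $\sum_\ell\|W_\ell\|_F^2$ in every network that fits $\Gamma$.*

*Proof idea.* A network multiplies areas by at most $2^{-L}P^2$. If this is small, the segment joining the two ends of the spiral is mapped to a path that sweeps as much area as the spiral. Such a path must turn many times at high speed, which requires $P\geq cns$. See Appendix B.

## 4 The Cost of Denoising

In this section we show that every cheap autoencoder shares the noise sensitivity of $f_{\mathrm{rad}}$, and we compute the price of avoiding it.

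### 4.1 Rank 1

Neither the geometry of the spiral nor the rank constraint prevents denoising. Let $\eta_0=1/(10\sqrt{\log s})$.

**Proposition 1.** *There is an exact autoencoder $f_{\mathrm{den}}$ of $\Gamma$ with Bottleneck rank $1$ such that $\mathrm{Gain}_\eta(f_{\mathrm{den}})\leq\frac12+O(1/s)$ for all $\eta\leq\eta_0$. For $L\geq2\log_2(n^2s)$, it can be represented at cost at most $L(n^2s)^{2/L}+O(1)$.*

Its encoder reads the position along the current edge and uses the radius only to identify the turn. This takes a staircase function with $n$ steps, which multiplies the norm product by $n$. Our main theorem shows that this factor is necessary.

**Theorem 2.** *There is $c>0$ with the following property. Let $f$ be a network of depth $L\geq100\log_2s$ that fits $\Gamma$ and has $P\leq cn^2s$. Then for every $0<\eta\leq\frac12$,*
$$\mathbb P\Big(\|\xi\|\leq1\ \text{ and }\ \|f(X+\eta\xi)-X\|\geq\frac{s\eta}{2000}\Big)\geq c\,\frac{ns}{P}.$$

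*Proof idea.* Cut the network in the middle and normalize the first half. The argument of Theorem 1, applied to the second half, shows that some scalar feature $g$ of the middle layer changes by at least $cn^2s/P$ along the spiral. The derivative of $g$ has bounded variation along every line, so $g$ cannot make this change through a staircase. It must be nearly affine across many of the gaps between turns. Because the first half collapses areas, the output is essentially a function of $g$ there. Crossing a small part of such a gap then moves the output by a comparable part of a whole turn. See Appendix C.

### 4.2 Higher Ranks

A tall Swiss roll reduces to the spiral. At a typical height, the neurons that depend appreciably on the height act linearly on the whole cross-section. The $k-1$ height directions can then be removed from every layer, which saves $(k-1)L-O(1)$ in cost.

Let $\mathbf W_{\mathrm{rad}}$ be the network of Appendix A that applies $f_{\mathrm{rad}}$ to the first two coordinates and copies the others.

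**Theorem 3.** *Let $k\geq1$, $L\geq100\log_2s$ and $0<\eta\leq\eta_0$. If $k\geq2$, assume that $w\geq w_0(k,s,L)$. Then:*

1. *$R(M;L)=(k-1)L+L(ns)^{2/L}+O(1)$, and the lower bound holds for all networks that fit $M$.*
2. *$R^{\mathrm{den}}_\eta(M;L)=(k-1)L+L(n^2s)^{2/L}+O(1)$.*
3. *Every network that fits $M$ and costs no more than $\mathbf W_{\mathrm{rad}}$ satisfies*
$$\mathbb P\big(\|f(X+\eta\xi)-X\|\geq s\eta/2000\big)\geq c\qquad\text{and}\qquad\mathrm{Gain}_\eta(f)\geq cs^2.$$

For $k=1$, a single dataset works at all large depths. For $k\geq2$, a single dataset works on any prescribed finite range of depths above $100\log_2s$. We do not treat the limit $L\to\infty$ at fixed height.

### 4.3 Discussion

We give an informal reading of these results. Jacot (2023a, Section 4.3) suggests that a deep network computing $h\circ g$ pays $kL$ for the inner dimension, plus a complexity term for each of $g$ and $h$. On the spiral, every decoder has to draw all the turns. An encoder has to resolve the turns only if it is to ignore perturbations normal to them, and clean data give no reward for doing so. The minimizer therefore pays for the shape of the data once, whereas a denoiser pays a second time in the encoder.

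This second payment is invisible in $R/L$ as $L\to\infty$. It still decides between functions of equal rank, and hence determines their behavior off the data.

## 5 Practical Implications

We now apply Theorem 3 to the empirical loss, and then ask when denoising can be guaranteed.

### 5.1 Autoencoders Trained on Clean Data

Let $X_1,\dots,X_N$ be independent copies of $X$. Fix widths large enough to contain $\mathbf W_{\mathrm{rad}}$ and consider
$$\mathcal L_\lambda(\mathbf W)=\frac1N\sum_{i=1}^N\|f_{\mathbf W}(X_i)-X_i\|^2+\frac\lambda L\|\mathbf W\|^2.$$

**Corollary 1.** *In the setting of Theorem 3 there is $K$, independent of the widths, such that the following holds with probability at least $1-Ke^{-N/(8K)}$. For $0<\lambda\leq\varepsilon^2/(10(k+1)K)$, every global minimum $\hat{\mathbf W}$ of $\mathcal L_\lambda$*

- *fits $M$;*
- *recovers the rank, in that $\|\hat{\mathbf W}\|^2=kL+O(\log s)$ and $\mathrm{sv}_{k+1}(Jf_{\hat{\mathbf W}})\leq e^{-cL}$ wherever the Jacobian exists;*
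- *has $\mathrm{Gain}_\eta(f_{\hat{\mathbf W}})\geq cs^2$ for every $\eta\leq\eta_0$.*

*For $k=1$, $K$ is polynomial in $s$ and independent of $L$.*

More clean data therefore does not help. Noisy data does: if the data term is replaced by $\mathbb E\|f(X+\eta\xi)-X\|^2$, comparison with $f_{\mathrm{den}}$ bounds the gain of any minimizer by $\frac k{k+1}+O(1/s+\lambda/\eta^2)$.

### 5.2 When Denoising Is Guaranteed

The excess of the cost over $kL$ limits how oblique the projection can be.

**Proposition 2.** *Let $\|\mathbf W\|^2\leq kL+\Delta$ with $\Delta\leq L$. If $f_{\mathbf W}$ is differentiable at $x$ and $Jf_{\mathbf W}(x)$ is the identity on a $k$-dimensional subspace, then*
$$\|Jf_{\mathbf W}(x)\|_F^2\leq k-1+e^\Delta.$$

*Proof.* The first $k$ singular values are at least $1$. Put $\delta_i=2\log\mathrm{sv}_i\geq0$ for $i\leq k$, and $\delta_0=L\sum_{i>k}\mathrm{sv}_i^{2/L}$. By (2) and $e^x\geq1+x$, we have $\sum_{i=0}^k\delta_i\leq\Delta\leq L$. The remaining singular values are thus at most $1$, and their squares sum to at most $\delta_0\leq e^{\delta_0}-1$. Hence $\|Jf_{\mathbf W}(x)\|_F^2\leq k+\sum_{i=0}^k(e^{\delta_i}-1)\leq k+e^\Delta-1$. ∎

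In $\mathbb R^d$, the gain at such a datapoint tends to $\|Jf_{\mathbf W}(x)\|_F^2/d$ as $\eta\to0$. It is below $1$ when $\Delta<\log(d-k+1)$. Assuming minimal norm does not improve this threshold by more than a constant.

**Corollary 2.** *Fix $k$. For every large $d$ and every $L\geq L_0(d)$, there is a $k$-dimensional Swiss roll in $\mathbb R^d$ on which every sufficiently wide exact autoencoder of minimal cost has $\|\mathbf W\|^2\leq kL+\log d+C$ and gain at least $2$ at all small noise levels.*

## 6 Conclusion

We have computed, up to additive constants, the cost of autoencoding and the cost of denoising spirals and tall Swiss rolls. The two differ by an unbounded amount, and as a result global minima recover the rank while amplifying noise by an arbitrarily large factor. The general guarantee that remains depends exponentially on the excess cost, and its threshold is sharp up to an additive constant. Our results concern minimizers and near-minimizers with $a\geq0$. They leave open which solutions gradient descent reaches.

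## A Two Autoencoders

**Lemma 1.** *Let $ns\leq\bar P\leq s^3$. Suppose that $f$ is computed by a ReLU network of depth $O(1)$ in which some hidden layer is a single neuron with nonnegative preactivation. Suppose also that $\prod_\ell\max\{1,\|W_\ell\|_F\}=O(\bar P)$ and that the biases have norm $O(s^3)$. Then, whenever $\bar P^{2/L}\leq2$, a $\sigma_a$-network of depth $L$ computes $f$ at cost at most $L\bar P^{2/L}+O(1)$.*

*Proof.* Replace every ReLU except the distinguished one using
$$x_+=\frac{\sigma_a(x)+a\sigma_a(-x)}{1-a^2}.$$
This changes the norms by bounded factors. Since $L\geq2\log_2(ns)$ is large, we can reach depth $L$ by inserting scalar layers of weight $1$ after the distinguished neuron.

Put $m_\ell=\max\{1,\|W_\ell\|_F\}$, $P_0=\prod_\ell m_\ell=O(\bar P)$ and $\kappa_\ell=P_0^{1/L}/m_\ell$. Multiply $W_\ell$ by $\kappa_\ell$, and $b_\ell$ by $\kappa_1\cdots\kappa_\ell\leq P_0$. By homogeneity the function is unchanged. The cost is at most $LP_0^{2/L}+O(\rho^2s^{12})\leq L\bar P^{2/L}+O(1)$. ∎

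**The radial autoencoder.** Compute the four neurons $(\pm x_i)_+$, then their sum $r=\|x\|_1$, then $(r-j)_+$ for $j=s,\dots,s+4n$. The output layer has bias $\gamma(s)$, and its columns are the jumps of $\gamma'$, each of norm at most $6s$. The norm product is $O(\sqrt n\cdot s\sqrt n)$, so Lemma 1 applies with $\bar P=ns$.

**Proof of Proposition 1.** The affine function
$$\ell_j(x)=j(j+1)+\langle x,e_{j+1}-e_j\rangle$$
increases from $j^2$ to $(j+1)^2$ along the edge $\gamma([j,j+1])$. Let the decoder $h$ interpolate the values $h(j^2)=je_j$ linearly, for $s\leq j\leq s+4n$, and be constant outside this range. It is $1$-Lipschitz.

For each residue $i$ modulo $4$, let $S_i$ equal $j(j+1)$ on $[j-1,j+2]$ for all $j\equiv i$, and be affine in between. Restrict $S_i$ to $[s-1,s+4n+1]$ and extend it by constants. Define
$$T_i(x)=S_i(\|x\|_1)+\langle x,e_{i+1}-e_i\rangle-40\big(\langle x,-e_i\rangle_++\langle x,-e_{i+1}\rangle_+\big),$$
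$$g=\max\{0,T_0,T_1,T_2,T_3\},\qquad f_{\mathrm{den}}=h\circ g.$$

*Cost.* The first layer computes $(\pm x_i)_+$. The second copies these neurons and computes $O(n)$ neurons $(\|x\|_1-j)_+$, so it has norm $O(\sqrt n)$. The $T_i$ are affine in the second layer, with $O(n)$ coefficients of size $O(s)$. The maximum takes a network of bounded size. The encoder thus has norm product $O(ns)$, and the decoder has norm product $O(n)$. All biases have norm $O(s^3)$, so Lemma 1 applies with $\bar P=n^2s$.

*Behavior near the spiral.* Let $x=\gamma(j+\theta)=pe_j+p'e_{j+1}$, where $p=(1-\theta)j$ and $p'=\theta(j+1)$. Let $y=x+\zeta$ with $\|\zeta\|\leq\frac12$, and $r=\|y\|_1\in[j-1,j+2]$. Then $S_j(r)=j(j+1)$. By monotonicity,
$$S_{j+1}(r)\leq(j+1)(j+2),\qquad S_{j+2}(r)\leq(j+2)(j+3),\qquad S_{j-1}(r)\leq(j-1)j+36p'.$$
For the last bound, $S_{j-1}(r)$ exceeds $(j-1)j$ only if $r>j+1$. In that case $\theta\geq\frac14$, and the excess is at most $8j+12\leq36p'$.

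At $x$, the penalties in $T_{j-1},T_j,T_{j+1},T_{j+2}$ are $40$ times $p'$, $0$, $p$ and $p+p'$ respectively. Also at $x$,
$$\ell_{j-1}-\ell_j=2(p-j)\leq0,\qquad\ell_{j+1}-\ell_j=2(j+1-p')\leq4p,$$
$$\ell_{j+2}-\ell_j=4j+6+2(p-p')\leq7(p+p').$$
Therefore $T_j(y)=\ell_j(x)+O(\|\zeta\|)$, while for $i\not\equiv j$,
$$T_i(y)\leq\ell_j(x)-4\min\{p,p'\}+O(\|\zeta\|).$$
It follows that $g(y)=\ell_j(x)+O(\|\zeta\|)$ and $f_{\mathrm{den}}(y)=x+O(\|\zeta\|)$. In particular $f_{\mathrm{den}}$ is exact.

If $\min\{p,p'\}\geq C$, then $g(y)=\ell_j(y)\in[j^2,(j+1)^2]$. In that case $f_{\mathrm{den}}(y)-x=J_j\zeta$ for a matrix $J_j$ with
$$\|J_j\|_F^2=\frac{2(j^2+(j+1)^2)}{(2j+1)^2}=1+\frac1{(2j+1)^2}.$$

*Gain.* The event $\min\{p,p'\}<C$ has probability $O(1/s)$ and is independent of $\xi$. The event $\|\eta\xi\|\leq\frac12$ thus contributes at most $\eta^2(1+O(1/s))$ to the mean squared error. The error never exceeds $4s$, so for $\eta\leq\eta_0$ the complementary event contributes at most
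$$16s^2e^{-1/(8\eta^2)}\leq256s^2\eta^2e^{-1/(16\eta^2)}=O(\eta^2/s).$$
Dividing by $2\eta^2$ finishes the proof. ∎

**Higher ranks.** For either autoencoder, add $k-1$ neurons to each layer, with identity weights and no bias. This costs $(k-1)L$. The added map is $1$-Lipschitz and fixes $[0,w]^{k-1}$. We obtain $\mathbf W_{\mathrm{rad}}$, and a denoiser of $M$ with gain at most $\frac k{k+1}+O(1/s)$.

## B The Cost of Fitting

The next lemma will be used both at the input layer and at a hidden layer. Lemmas 5 to 8 are proved in Appendix E.

**Lemma 2.** *Let $f=H\circ G$ fit $\Gamma$. Suppose that $G$ is piecewise linear and $1$-Lipschitz, and that $H$ is a network with $m$ layers and norm product $P\leq s^3$, where $2^{-m}P^2\leq1/200$. Then*
$$D:=\|G(\gamma(s+4n))-G(\gamma(s))\|\geq\frac{n^2s}{240^2P}.$$

*Proof.* Let $\phi(y)$ be $y_1$ clipped to absolute value at most $3(4s-\|y\|)_+$. This function is $3$-Lipschitz and bounded by $3s$. It equals $y_1$ for $\|y\|\leq3s$ and vanishes for $\|y\|\geq4s$.

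The edge $\gamma([j,j+1])$ contributes $j(j+1)/2$ to $\int_\gamma y_1\,dy_2$, so this integral is at least $2ns^2$. The paths $\gamma$ and $f\circ\gamma$ are within $\varepsilon$ of each other and have lengths at most $12ns$ and $12nsP$. After an integration by parts, their integrals differ by at most $\varepsilon(12nsP+12ns+4s)\leq1$. Hence
$$\int_{f\circ\gamma}\phi\,dy_2\geq2ns^2-1.$$

Close the polygon $G\circ\gamma$ with the segment between its endpoints. The resulting loop has length at most $16ns$ and diameter at most $4s$. By Lemma 5, the integral of $\phi\,dy_2$ over its image under $H$ is at most $96ns^2/200$ in absolute value.

Let $p:[0,1]\to\mathbb R^2$ be the image under $H$ of the segment, traversed at constant speed. We obtain $|\int_p\phi\,dy_2|\geq ns^2$, so $p$ has length at least $ns/3$ inside the ball of radius $4s$. Lemma 6, applied to both coordinates, gives $\mathrm{TV}(p')\leq4PD$. Lemma 7(i) then gives
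$$ns/3\leq40\big(s+\sqrt{sPD}\big),$$
and the claim follows for $n\geq240$. ∎

**Proof of Theorem 1.** The identity on $\Gamma$ costs $2L+O(1)$: translate into the positive quadrant, use identity matrices, and translate back. If $(ns)^{2/L}\leq2$, use $f_{\mathrm{rad}}$ instead.

For the lower bound, let $f$ fit $\Gamma$. Either $P>s^3$, or $P^2>2^L/200$, or Lemma 2 applies with $G=\mathrm{id}$ and $D=4n$. In each case $P\geq c\min\{2^{L/2},ns\}$, and (1) concludes the proof. ∎

## C The Cost of Denoising

This appendix proves Theorem 2. We may assume $c\le1$, so that $P\leq s^3$.

### C.1 A Scalar Code

Let $\ell_0=\lfloor L/2\rfloor$, so that $2^{-\ell_0}\leq s^{-46}$. Write $f=H\circ G$, where
$$G=\alpha_{\ell_0}\Big/\prod_{\ell\leq\ell_0}\|W_\ell\|_F.$$
By homogeneity, $G$ has norm product $1$ and $H$ has norm product $P$. Lemma 2 applies. We choose $c$ so small that it gives $D\geq2\cdot10^5$.

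Let $e$ be the unit vector in the direction of $G(\gamma(s+4n))-G(\gamma(s))$, and set
$$g=\langle e,G\rangle,\qquad q=g\circ\gamma.$$
Then $g$ is $1$-Lipschitz and $q(s+4n)-q(s)=D$.

We now introduce coordinates between the turns. The function $\nu(j+\theta)=(1-\theta)e_j+\theta e_{j+1}$ is $4$-periodic, has norm at most $1$, and satisfies $\gamma(t+4)=\gamma(t)+4\nu(t)$. For $t\in I'=[s,s+4n-4]$ and $u\in[0,4]$, put
$$y(t,u)=\gamma(t)+u\nu(t),\qquad F=f\circ y,\qquad Q=g\circ y.$$

The turn $\gamma([t,t+4])$ and the segment $y(t,[0,4])$ form a loop of length at most $13s$ and diameter at most $4s$. For a Lipschitz function $\phi:\mathbb R^2\to\mathbb R$, apply Lemma 5 to $G$ and $\phi\circ H$. Since $26s^2P2^{-\ell_0}\leq\varepsilon$, we get
$$\Big|\int_t^{t+4}\phi(f(\gamma(r)))\,q'(r)\,dr-\int_0^4\phi(F(t,u))\,\partial_uQ(t,u)\,du\Big|\leq\varepsilon\operatorname{Lip}(\phi).\tag{3}$$

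There is also a pointwise version. Almost everywhere, $Jf=A\,JG$ for a matrix $A$ with $\|A\|_{op}\leq P$. Moreover $\|v\langle e,v'\rangle-v'\langle e,v\rangle\|\leq\|v\wedge v'\|$ for all vectors $v,v'$. Since $\|\partial_ty\|\leq4s$ and $\|\partial_uy\|\leq1$, Lemmas 5 and 8(ii) give, for almost every $(t,u)$ with $u<1$,
$$\|\partial_tQ\,\partial_uF-\partial_uQ\,\partial_tF\|\leq4sP2^{-\ell_0}\leq\varepsilon.\tag{4}$$

### C.2 The Code Is Nearly Affine Across Many Gaps

Let $m(t)=(q(t+4)-q(t))/4$ be the mean of $\partial_uQ(t,\cdot)$ on $(0,4)$, and let $\omega(t)$ be its oscillation there. We have $|m|\leq1$. The segments with parameters $t,t+4,t+8,\dots$ are consecutive pieces of one line, so Lemma 6 gives $\sum_i\omega(t+4i)\leq2$. Hence
$$\int_{I'}\omega\leq8.\tag{5}$$

**Lemma 3.** *The number $B=\int_{I'}|m|$ satisfies $B\geq D/2\geq10^5$ and $\int_I|q'|\leq2B$.*

*Proof.* Extend $q'$ by zero outside $I$. By Lemma 6 on each edge, its total variation is at most $4n\cdot6s\leq6s^2$. Let $\kappa$ be the uniform probability density on $[-s^{-4},s^{-4}]$, and let $\psi=\operatorname{sign}(q')*\kappa$. Then $|\psi|\leq1$ and $\operatorname{Lip}(\psi)\leq s^4$. The function $|q'|-\psi q'$ is nonnegative, and
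$$\int(|q'|-\psi q')=\int\operatorname{sign}(q')\,(q'-q'*\kappa)\leq s^{-4}\cdot6s^2.$$

Apply (3) to $\phi(y)=\psi(\|y\|_1)$. Its Lipschitz constant is at most $2s^4$, so $|\phi(f(\gamma(r)))-\psi(r)|\leq2s^4\varepsilon$. Since $|q'|\leq3s$, for every $t\in I'$ we obtain
$$\int_t^{t+4}|q'|\leq\int_0^4|\partial_uQ|\,du+6s^{-2}+26s^5\varepsilon\leq\min\Big\{5,\ 4|m(t)|+4\omega(t)+\frac1n\Big\}.\tag{6}$$

The integral $\int_{I'}m$ is the mean of $q$ on the last turn minus its mean on the first turn. By (6), it is at least $D-10\geq D/2$.

Next, integrate (6) over $I'$ and use (5). This gives $4\int_{s+4}^{s+4n-4}|q'|\leq4B+36$. Adding the first and last turns gives $\int_I|q'|\leq B+19\leq2B$. ∎

Let $S=\{t\in I':\omega(t)\leq|m(t)|/2\}$. For $t\in S$, the derivative $\partial_uQ(t,\cdot)$ has constant sign and magnitude at least $|m(t)|/2$. By (5),
$$\int_S|m|\geq B-16.\tag{7}$$

### C.3 The Output Moves Far

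Let $\beta=10^{-3}$ and $\delta=\beta s\eta$. Define
$$E_t=\{u\in[0,\eta/2]:\|F(t,u)-\gamma(t)\|\leq\delta\}.$$

**Lemma 4.** *We have $\int_S|m(t)|\,|E_t|\,dt\leq B\eta/8$.*

*Proof.* **Case $\eta\geq s^{-20}$.** Fix $t\in S$ and let
$$\phi(y)=\min\{1,(2-\|y-\gamma(t)\|/\delta)_+\}.$$
Since $\partial_uQ$ has constant sign, the second integral in (3) has magnitude at least $|m(t)||E_t|/2$.

The integrand of the first integral vanishes unless $\|\gamma(r)-\gamma(t)\|\leq2\delta+\varepsilon\leq3\delta$. By Lemma 8(i), such an $r$ lies within $\tau=12\beta\eta$ of $t$ or of $t+4$. Thus
$$\tfrac12|m(t)||E_t|\leq\int_t^{t+\tau}|q'|+\int_{t+4-\tau}^{t+4}|q'|+\frac\varepsilon\delta.$$
Integrate over $S$. Using Lemma 3, $4n\leq s$ and $\varepsilon\leq\eta^2$, we get
$$\int_S|m||E_t|\leq8\tau B+\frac{8n\varepsilon}\delta\leq0.096\,B\eta+2000\,\eta\leq B\eta/8.$$

**Case $\eta<s^{-20}$.** Fix $u\leq\eta/2$. The path $y(\cdot,u)$ has at most $s$ edges and speed at most $4s$. By Lemma 6, the derivatives of $F(\cdot,u)-\gamma$ and $Q(\cdot,u)-q$ have total variation $O(s^5)$. Both functions are bounded by $\varepsilon+s^3u\leq2s^{-17}$. Lemma 7(ii) with $K=s^{12}$ gives
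$$\int_{I'}\big(\|\partial_tF-\gamma'\|+|\partial_tQ-q'|\big)\,dt=O(s^{-5}).$$

Let $\mathcal E=q'\,\partial_uF-\gamma'\,\partial_uQ$, and write
$$\mathcal E=(\partial_tQ\,\partial_uF-\partial_uQ\,\partial_tF)+(q'-\partial_tQ)\,\partial_uF+(\partial_tF-\gamma')\,\partial_uQ.$$
We have $\|\partial_uF\|\leq s^3$ and $|\partial_uQ|\leq1$. Together with (4), this gives $\int_{I'}\|\mathcal E\|\,dt=O(s^{-2})\leq1$ for almost every $u\le\eta/2$. So $\bar{\mathcal E}(t)=\int_0^{\eta/2}\|\mathcal E(t,u)\|\,du$ satisfies $\int_{I'}\bar{\mathcal E}\leq\eta$.

For almost every $t\in S$ and any $u_1<u_2$ in $E_t$, integrating $\mathcal E$ from $u_1$ to $u_2$ gives
$$\frac s2|m(t)|(u_2-u_1)\leq\|\gamma'(t)\|\,|Q(t,u_2)-Q(t,u_1)|\leq2\delta|q'(t)|+\bar{\mathcal E}(t).$$
The measure of $E_t$ is at most its diameter. By Lemma 3,
$$\int_S|m||E_t|\leq8\beta B\eta+2\eta/s\leq B\eta/8.\qquad∎$$

**Proof of Theorem 2.** Let $\mathcal A=\{(t,u)\in I'\times[0,\eta/2]:u\notin E_t\}$. Since $|m|\leq1$, inequality (7) and Lemma 4 give
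$$|\mathcal A|\geq\int_S|m|\Big(\frac\eta2-|E_t|\Big)\geq(B-16)\frac\eta2-\frac{B\eta}8\geq\frac{B\eta}4.$$
By Lemma 8(ii), the set $y(\mathcal A)$ has area at least $sB\eta/4$.

Consider the law of $Y=X+\eta\xi$ restricted to the event $\|\xi\|\leq1$. For $u\leq\eta/2$, every $\gamma(r)$ with $r\in[t,t+\eta/(6s)]$ lies within $\eta$ of $y(t,u)$. The standard Gaussian density exceeds $1/11$ on the unit disc, so the density of this law at $y(t,u)$ is at least
$$\frac{\eta/(6s)}{4n}\cdot\frac1{11\eta^2}=\frac1{264\,ns\eta}.$$
Using Lemmas 2 and 3, and decreasing $c$ if necessary,
$$\mathbb P\big(\|\xi\|\leq1,\ Y\in y(\mathcal A)\big)\geq\frac B{1056\,n}\geq c\,\frac{ns}P.$$
On this event, $Y=y(t,u)$ with $\|f(Y)-\gamma(t)\|>\delta$ and $\|\gamma(t)-X\|\leq3\eta/2$. Hence $\|f(Y)-X\|\geq\delta-3\eta/2\geq s\eta/2000$. ∎

## D Higher Ranks and Global Minima

Write inputs as $(x,z)\in\mathbb R^2\times\mathbb R^{k-1}$. Let $\pi$ be the projection onto the first factor and let $\mathbb D=\{x:\|x\|\leq3s\}$.

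**Proposition 3.** *Let $k\geq2$ and $w\geq w_0(k,s,L)$. Let $f$ be a network of depth $L$ that fits $M$, with $\Sigma:=\sum_\ell\|W_\ell\|_F^2\leq(k+2)L$. For all $z$ in a subset of $[0,w]^{k-1}$ of at least half the volume, the slice $\pi f(\cdot,z)$ agrees on $\mathbb D$ with a planar network of depth $L$ whose weights satisfy*
$$\sum_\ell\|W'_\ell\|_F^2\leq\Sigma-(k-1)L+3.$$

*Proof.* In this proof, $O(\cdot)$ may depend on $k,s,L$, but not on $w$ or on the widths. Matrix errors are measured in Frobenius norm. Put $x_0=\gamma(s)$ and $\tau=w^{-1/4}$, and let $U$ be the matrix of $z\mapsto(0,z)$.

*Choice of the slice.* Let $u_i$ be the preactivation of a hidden neuron $i$. Let $p_i$ be the norm of its incoming weights times the norm product of the preceding layers. Then $u_i$ is $p_i$-Lipschitz and $\sum_ip_i^2=O(1)$.

Call the neuron *bent* at $z$ if $u_i$ vanishes somewhere on $\mathbb D\times\{z\}$, and *straight* otherwise. A bent neuron has $|u_i(x_0,z)|\leq4sp_i$. Along any coordinate line of the cube, Lemmas 6 and 7(i) give
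$$\int_0^w|\partial_{z_j}u_i(x_0,z)|\,\mathbf 1_{\{i\text{ bent at }z\}}\,dz_j=O(p_i\sqrt w).$$
Since $|\partial_{z_j}u_i|\leq p_i$, the average over the cube of $\sum_{i\text{ bent}}\|\nabla_zu_i(x_0,z)\|^2$ is $O(w^{-1/2})$.

By Lemmas 6 and 7(ii) with $K=\lceil\sqrt w\rceil$, the average of $\|\partial_zf(x_0,z)-U\|$ is also $O(w^{-1/2})$. By Markov's inequality, both quantities are $O(\tau^2)$ on at least half of the cube. Fix such a $z$, outside the null set where some of the derivatives fail to exist.

*The height directions.* On $\mathbb D\times\{z\}$, a straight neuron multiplies its preactivation by a fixed slope, either $a$ or $1$. Absorb this slope into its weights and bias, and replace its nonlinearity by the identity. The new matrices $\hat W_\ell$ have no larger norms, and the activations on $\mathbb D\times\{z\}$ are unchanged.

For $0<\ell<L$, let $A_\ell$ be $\partial_z\alpha_\ell(x_0,z)$ with its bent rows set to zero. Let $A_0=A_L=U$. By the choice of $z$,
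$$\hat W_\ell A_{\ell-1}=A_\ell+O(\tau).\tag{8}$$
Thus $\hat W_L\cdots\hat W_{\ell+1}A_\ell=U+O(\tau)$. For large $w$, each $A_\ell$ therefore has rank $k-1$ and a pseudo-inverse of norm $O(1)$.

Let $\Pi_\ell$ be the orthogonal projection onto the range of $A_\ell$, and let $\Pi^\perp_\ell=I-\Pi_\ell$. By (8),
$$\Pi_\ell^\perp\hat W_\ell\Pi_{\ell-1}=O(\tau),$$
and the compressions $M_\ell=\Pi_\ell\hat W_\ell\Pi_{\ell-1}$ satisfy $M_L\cdots M_1U=U+O(\tau)$. Viewed as maps between $(k-1)$-dimensional spaces, they have $\prod_\ell|\det M_\ell|\geq e^{-1/2}$ for large $w$. Applying $t^2\geq1+2\log t$ to their singular values gives
$$\sum_\ell\|M_\ell\|_F^2\geq(k-1)L-1.$$

*Suppressing these directions.* Let $\mu=((k+2)L)^{-1/2}$ and $T_\ell=\Pi_\ell^\perp+\mu^\ell\Pi_\ell$. In a hidden layer, $T_\ell$ fixes the bent coordinates and mixes only the straight ones, so it commutes with the modified nonlinearity. Moreover $T_0=I$ and $\pi T_L=\pi$. The weights $T_\ell\hat W_\ell T_{\ell-1}^{-1}$, with biases multiplied by $T_\ell$, therefore compute the same slice exactly.

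Each new matrix is a sum of four mutually orthogonal blocks:
$$\Pi^\perp_\ell\hat W_\ell\Pi^\perp_{\ell-1}+\mu M_\ell+\mu^\ell\,\Pi_\ell\hat W_\ell\Pi^\perp_{\ell-1}+\mu^{1-\ell}\,\Pi^\perp_\ell\hat W_\ell\Pi_{\ell-1}.$$
For large $w$, the total squared norm is at most
$$\big(\Sigma-(k-1)L+1\big)+\mu^2\Sigma+O(\tau^2)\leq\Sigma-(k-1)L+3.$$

Absorb the fixed input $z$ into the first bias and delete the last $k-1$ outputs. Finally, on the compact set $\mathbb D$, an identity neuron can be replaced by a $\sigma_a$-neuron with a large bias, which is compensated in the next layer. ∎

**Proof of Theorem 3.** The upper bounds are in Appendix A. For the other claims, we may assume that $f$ fits $M$ and has cost at most $(k+2)L$. Consider the planar networks given by Proposition 3, or $f$ itself if $k=1$. They fit $\Gamma$, so Theorem 1 gives the lower bound in (1) of the theorem.

Suppose that all of them have norm product at most $\bar P$, where $\bar P\leq cn^2s$ with $c$ from Theorem 2. The last $k-1$ coordinates of $X+\eta\xi$ are independent of the planar components of $X$ and $\xi$. Their law is within $k/w$ of uniform in total variation, so for large $w$ they lie in the set of Proposition 3 with probability at least $1/3$. The event in Theorem 2 only involves inputs in $\mathbb D$. Hence
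$$\mathbb P\big(\|f(X+\eta\xi)-X\|\geq s\eta/2000\big)\geq\frac{c\,ns}{3\bar P},\qquad\mathrm{Gain}_\eta(f)\geq c'\,\frac{ns^3}{\bar P}.$$

If $f$ costs no more than $\mathbf W_{\mathrm{rad}}$, inequality (1) allows $\bar P=Cns$. This is below $cn^2s$ because $n\geq n_0$, which proves the third claim.

If $f$ costs less than $(k-1)L+L(n^2s)^{2/L}-C$ for a large $C$, inequality (1) allows $\bar P=cn^2s$. The gain is then at least a constant times $s^2/n\geq4s$, so it exceeds $1$. This proves the second claim. ∎

**Proof of Corollary 1.** The network $\mathbf W_{\mathrm{rad}}$ has zero training error and cost at most $(k+\frac1{10})L$. A global minimum thus costs no more than $\mathbf W_{\mathrm{rad}}$, and its mean squared training error is at most $(k+1)\lambda$. Its norm product, and hence its Lipschitz constant, is at most $\Lambda=(k+1)^{L/2}$. For $k=1$, inequality (1) lets us take $\Lambda=s^3$ instead.

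Partition $M$ into $K$ cells of equal probability and diameter at most $\varepsilon/(4\Lambda)$. For $k=1$, $K=12s^{45}$ suffices. By the Chernoff bound, with probability at least $1-Ke^{-N/(8K)}$ every cell contains at least $N/(2K)$ samples.

An error above $\varepsilon$ at one point would give an error above $\varepsilon/2$ on a whole cell. The mean squared training error would then be at least $\varepsilon^2/(8K)>(k+1)\lambda$. So the minimizer fits $M$, and Theorem 3 gives the claims on its cost and gain. Finally, (2) gives $(k+1)\,\mathrm{sv}_{k+1}^{2/L}\leq k+\frac1{10}$. ∎

**Proof of Corollary 2.** Take $n=n_0$ and $s=\lceil C_1\sqrt d\rceil$, and embed $M\subset\mathbb R^{k+1}$ in $\mathbb R^d$. For large $L$, the minimal cost is at most
$$\|\mathbf W_{\mathrm{rad}}\|^2\leq kL+2\log(ns)+O(1)\leq kL+\log d+C.$$
The first matrix of a minimizer vanishes on the orthogonal complement of $\mathbb R^{k+1}$, since otherwise zeroing those columns would lower the cost. Theorem 3, applied to the first $k+1$ outputs, then bounds the mean squared error from below by $cs^2\eta^2$. This is at least $2d\eta^2$ when $C_1$ is large. ∎

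## E Technical Results

### E.1 Areas and Variation

In this subsection, $F$ is a network with $m$ weight matrices and norm product $P_F$, with or without a nonlinearity on its output. It is $P_F$-Lipschitz.

**Lemma 5.** *At almost every point of any affine plane, all tangent vectors $v,v'$ satisfy*
$$\|\partial_vF\wedge\partial_{v'}F\|\leq2^{-m}P_F^2\,\|v\wedge v'\|.$$
*For any closed polygon $\mathcal C$, unit vector $e$ and Lipschitz function $\phi$,*
$$\Big|\oint_{\mathcal C}\phi(F)\,d\langle e,F\rangle\Big|\leq\tfrac12\operatorname{length}(\mathcal C)\operatorname{diam}(\mathcal C)\,2^{-m}P_F^2\operatorname{Lip}(\phi).$$

*Proof.* The plane splits into finitely many polygonal cells on which $F$ is affine. On each cell, its linear part is a product of the $W_\ell$ and of diagonal matrices with entries in $\{a,1\}$. The diagonal matrices do not increase areas, and $W_\ell$ multiplies areas by at most $\mathrm{sv}_1\mathrm{sv}_2\leq\frac12\|W_\ell\|_F^2$.

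For the second claim, we may assume by mollification that $\phi$ is smooth. Fill $\mathcal C$ with triangles sharing one of its vertices. Their total area is at most $\frac12\operatorname{length}(\mathcal C)\operatorname{diam}(\mathcal C)$. Apply Green's formula and the first claim on each cell of each triangle. ∎

For a piecewise linear $u:\mathbb R\to\mathbb R$ with successive slopes $m_0,\dots,m_j$, let $V(u)$ be the total variation of the sequence $(0,m_0,\dots,m_j,0)$. This is a seminorm that vanishes on constants. For a piecewise linear path $p$, let $\mathrm{TV}(p')$ be the sum of the norms of the jumps of $p'$.

**Lemma 6** (cf. Nakhleh and Nowak, 2026). *For every line $r\mapsto x+rv$ and unit vector $e$,*
$$V\big(r\mapsto\langle e,F(x+rv)\rangle\big)\leq2P_F\|v\|.$$

*Proof.* We first show that $V(u_+)\leq V(u)$. Subdivide the pieces of $u$ at the endpoints of the maximal intervals where $u<0$. Passing to $u_+$ replaces the block of slopes on each such interval by a single $0$.

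On a bounded interval, the block starts with a negative slope and ends with a positive one. We can therefore insert a $0$ into it without changing the variation, and then delete its other entries. On an unbounded interval, we simply delete the block, which is adjacent to a terminal $0$. Deleting entries never increases variation.

Since $\sigma_a(u)=au+(1-a)u_+$ with $a\in[0,1)$, we also have $V(\sigma_a(u))\leq V(u)$. Now consider $(\sum_iV(u_i)^2)^{1/2}$, where $u_i$ ranges over the neurons of a layer, restricted to the line. This equals $2\|v\|$ at the input. By Cauchy-Schwarz, layer $\ell$ multiplies it by at most $\|W_\ell\|_F$. One more application of Cauchy-Schwarz, with $e$, concludes the proof. ∎

**Lemma 7.** *Let $p$ be a piecewise linear path on $[0,T]$ with $\mathrm{TV}(p')\leq\mathcal V$.*

*(i) For $r>0$, we have $\int_{\{\|p\|\leq r\}}\|p'\|\leq10\,(r+\sqrt{r\mathcal VT})$.*

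*(ii) For every integer $K\geq1$, we have $\int_0^T\|p'\|\leq2K\sup\|p\|+\mathcal VT/K$.*

*Proof.* (i) Let $K=\max\{1,\lceil\sqrt{\mathcal VT/r}\rceil\}$. Cut at the multiples of $T/K$, and at the times when the cumulative variation reaches a multiple of $\mathcal V/K$. This gives at most $2K$ intervals, each with length at most $T/K$ and interior variation at most $\mathcal V/K$.

On each interval, let $\bar p$ be the affine path with the same initial position and velocity as $p$. Then $\int\|p'-\bar p'\|\leq r$, so $\|p\|\leq r$ implies $\|\bar p\|\leq2r$. The length of $\bar p$ inside that ball is at most $4r$. Each interval thus contributes at most $5r$.

(ii) Cut $[0,T]$ into $K$ equal intervals $J$. On each of them, $\int_J\|p'\|$ is at most $\|\int_Jp'\|$ plus $T/K$ times the variation of $p'$ inside $J$. Sum over $J$. ∎

### E.2 Geometry of the Spiral

Let $\nu$, $I'$ and $y$ be as in Appendix C.1.

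**Lemma 8.** *(i) For $t\in I'$ and $r\in[t,t+4]$,*
$$\|\gamma(r)-\gamma(t)\|\geq\frac s4\min\{r-t,\ t+4-r\}.$$

*(ii) On the set of $(t,u)$ with $t\notin\mathbb Z$ and $0\leq u<1$, the map $y$ is injective and its Jacobian determinant has magnitude at least $s$.*

*Proof.* (i) Let $\tau=\min\{r-t,t+4-r\}$. We have $\gamma(r)=r\nu(r)+\chi(r)$, where $\chi(j+\theta)=\theta(1-\theta)(e_{j+1}-e_j)$ is $4$-periodic and $\sqrt2$-Lipschitz.

The path $\nu$ goes around a square at speed $\sqrt2$. A chord of a square is at least half as long as the shorter arc, so $\|\nu(r)-\nu(t)\|\geq\tau/\sqrt2$. Also,
$$r-t=\|\gamma(r)\|_1-\|\gamma(t)\|_1\leq\sqrt2\,\|\gamma(r)-\gamma(t)\|.$$
From
$$\gamma(r)-\gamma(t)=t\,(\nu(r)-\nu(t))+(r-t)\nu(r)+\chi(r)-\chi(t)$$
we obtain $(1+\sqrt2)\|\gamma(r)-\gamma(t)\|\geq(s-2)\tau/\sqrt2$, which suffices for $s\geq14$.

(ii) For $t=j+\theta$, the coordinates of $y(t,u)$ in the basis $(e_j,e_{j+1})$ are
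$$p=(1-\theta)(j+u),\qquad p'=\theta(j+1+u).$$
The quadrant containing the point determines this basis. The number $J=j+u$ is the unique positive solution of $p/J+p'/(J+1)=1$, and it determines $j$, $u$ and $\theta$. The Jacobian determinant has magnitude $j+u+1-\theta\geq s$. ∎
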